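# A Short Proof of the Spectral Error Bound for Blind Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chang and Ma estimate an unknown blur kernel by minimizing a quadratic regularizer built from the blurry image. Their main theorem bounds the error by $\sqrt2$ times a ratio of convolution eigenvalues. We prove it in a few lines, without evaluating the regularizer at the error: the true and estimated kernels are both nonnegative and both short, so they are close. The argument also gives their uniqueness corollary. A small addition gives their noisy bound with a smaller noise term and with the optimal constant $1$ in place of $\sqrt2$. The smallest eigenvalue of the sharp image is taken on the window on which the original proof uses it. We show that the theorem is false if the smaller sampling window is used instead.

## I. Introduction

Blind deconvolution asks for a sharp image $I_0$ and a blur kernel $K_0$, given only
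$$B\approx I_0\otimes K_0,\qquad K_0\in\mathcal S .$$
Here $\otimes$ is 2D convolution, and $\mathcal S$ is the set of nonnegative $m_1\times m_2$ matrices whose entries sum to one. The factorization is far from unique, and common image priors prefer the trivial answer in which $B$ is not blurred at all [2]. Many methods therefore penalize the kernel too, for instance by its $\ell_2$-norm [3] or its $\ell_1$-norm [4].

Liu, Chang and Ma [1] introduced a penalty $h$ computed from the spectrum of $B$, viewed as a convolution operator. Their main theorem [1, Theorem 2.1] states that the minimizer $\hat K_0$ of $h$ over $\mathcal S$ obeys
$$\|K_0-\hat K_0\|_F\le\sqrt2\,\frac{\sigma_{max}(B)}{\sigma_{min}(I_0)}. \tag{1}$$
Their proof, the only one we know, estimates $h(K_0-\hat K_0)$ from both sides. The lower estimate forms the Hessian of $h$, expands its Toeplitz factors in a family of binary matrices, and evaluates a double sum. The upper estimate uses $h(K_0-\hat K_0)\le h(K_0)+h(\hat K_0)$. This is attributed to convexity, but it needs a further argument, since $h(X-Y)\le h(X)+h(Y)$ fails for $Y=-X\neq0$.

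Our observation is that the ratio in (1) bounds the *norm of each kernel separately*. Two nonnegative matrices in a ball of radius $\rho$ about the origin are at most $\sqrt2\rho$ apart, and this is (1). The contributions are as follows.

- We prove (1) with one change of orthonormal basis and one chain of inequalities. No Hessian, Toeplitz expansion, convexity or optimality condition is needed.
- We obtain the other two recovery results of [1] from the same ingredients, and remove the factors $\sqrt2$ and $\sqrt{s_1s_2}$ from the noisy bound.
- We show by counterexample that the window defining $\sigma_{min}(I_0)$ matters.

The regularizer and the upper bound on $h(K_0)$ are due to [1]. Identity (5) below is the standard fact that an orthonormal basis of filters generates a tight frame [5], [6], and it is what the Hessian computation in [1] amounts to. The improved constant comes from the usual inequality for projection onto a convex set. Everything we use is proved in Section V.

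## II. Kernel Recovery via a Norm Bound

### A. Spectrum of an Image as a Convolution Operator

*1) Preliminaries.* Matrices are extended by zero to $\mathbb Z^2$, and
$$(X\otimes Y)(p)=\sum_q X(p-q)Y(q).$$
This is multiplication of polynomials in two variables. It is therefore commutative and associative, and the convolution of nonzero matrices is nonzero. We write $\|\cdot\|$ for the Frobenius norm. Fix a feature filter $\mathcal L\ne0$, put $\mathcal L(I)=\mathcal L\otimes I$, and fix any sampling sizes $s_1,s_2$. Let $s=s_1s_2$.

*2) Convolution Eigenvalues and Eigenvectors.*

**Definition 2.1** ([1]). The *convolution eigenvalues* of an image $I\neq0$ are the singular values
$$\sigma_{max}(I)=\sigma_1(I)\ge\dots\ge\sigma_s(I)=\sigma_{min}(I)>0$$
of the map $X\mapsto\mathcal L(I)\otimes X$ on $\mathbb R^{s_1\times s_2}$. The *convolution eigenvectors* $\kappa_i(I)$ are a corresponding orthonormal basis of right singular vectors.

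Without an argument, $\sigma_i$ and $\kappa_i$ refer to $B$. Thus $\|\mathcal L(B)\otimes\kappa_i\|=\sigma_i$.

### B. The Blur Kernel Regularizer

*1) Setting.* The regularizer and estimator of [1] are
$$h(X)=\sum_{i=1}^s\frac{\|X\otimes\kappa_i\|^2}{\sigma_i^2},\qquad \hat K_0=\arg\min_{K\in\mathcal S}h(K). \tag{2}$$
We allow $X$ to have any size. In particular, $h(\mathcal L(B))=s$.

The sharp image enters through a single number. Throughout, $\tau>0$ is any constant such that
$$\|\mathcal L(I_0)\otimes X\|\ge\tau\|X\|\quad\text{for } X=K_0\otimes\kappa_i,\ \ 1\le i\le s. \tag{3}$$

These are exactly the inequalities that [1] invokes, with $\tau$ written as $\sigma^{\mathcal L}_{min}(I_0)$, to pass from its (7) to its (10). They place no restriction on $I_0\ne0$. The matrices $K_0\otimes\kappa_i$ have size $(s_1+m_1-1)\times(s_2+m_2-1)$, so (3) always holds when $\tau$ is the smallest convolution eigenvalue of $I_0$ on a window of that size. This is the meaning of the denominator of (1) under which the derivation in [1] is valid. The notation of [1] does not distinguish this window from the $s_1\times s_2$ one, a point we take up in Section III-B.

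*2) Analysis.* The first statement is the main theorem of [1].

**Theorem 2.1 (Noiseless).** *Let $B=I_0\otimes K_0$ with $K_0\in\mathcal S$ and $I_0\neq0$. Then*
$$\|K_0-\hat K_0\|\le\sqrt2\,\frac{\sigma_{max}(B)}{\tau}.$$

The next is [1, Corollary 2.1]. The proof in [1] needs the threshold $2\sqrt2\,\sigma_{max}(B)/\varepsilon$, whereas the statement there has half that value. We obtain the stated threshold.

**Corollary 2.1.** *Let $B=I_0'\otimes K_0'=I_0''\otimes K_0''\neq0$ with $K_0',K_0''\in\mathcal S$, and let $\varepsilon>0$. If both factorizations satisfy (3) with $\tau=\sqrt2\,\sigma_{max}(B)/\varepsilon$, then $\|K_0'-K_0''\|\le\varepsilon$.*

For noisy data, write $ccond(B)=\sigma_{max}(B)/\sigma_{min}(B)$.

**Theorem 2.2 (Noisy).** *Let $B=I_0\otimes K_0+N\neq0$ with $K_0\in\mathcal S$, $I_0\ne0$ and $\|\mathcal L(N)\|\le\epsilon$. Then*
$$\|K_0-\hat K_0\|^2+\|\hat K_0\|^2\le\left(\frac{\sigma_{max}(B)+ccond(B)\,\epsilon}{\tau}\right)^2. \tag{4}$$

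This implies [1, Theorem 2.2], which bounds the error by $\sqrt2\,(\sigma_{max}(B)+ccond(B)\sqrt{s}\,\epsilon)/\tau$. For $\epsilon=0$ it improves the constant in Theorem 2.1 to $1$.

## III. Examples

### A. The Optimal Constant

Let $\mathcal L$, $I_0$ and $K_0$ all be the unit impulse $\delta$, and let $N=0$. Every $\sigma_i$ equals $1$, and we may take $\tau=1$. By (5) below, $h(K)=s\|K\|^2$, so $\hat K_0$ is the uniform kernel. Hence
$$\|K_0-\hat K_0\|^2=1-\frac1{m_1m_2},\qquad\|\hat K_0\|^2=\frac1{m_1m_2}.$$
Equality holds in (4) for all kernel and sampling sizes. Letting $m_1m_2$ grow shows that no constant below $1$ can replace $\sqrt2$ in Theorem 2.1.

### B. Diagnosis of the Window Size

Suppose that $\sigma_{min}(I_0)$ in (1) is computed on the $s_1\times s_2$ window of Definition 2.1. Then (1) is false in general. Take $\mathcal L=\delta$, $s_1=s_2=1$, $K_0=(\frac12,\frac12,0)$, and $I_0=(1,-1,1,\dots)$ of length $n\ge7$. Here $\sigma_{max}(B)=1/\sqrt2$, $\sigma_{min}(I_0)=\sqrt n$ and $\hat K_0=(\frac13,\frac13,\frac13)$. The error is $1/\sqrt6$, while the right side of (1) is $1/\sqrt n$.

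The failure persists when the sampling window is as large as the kernel.

**Proposition 3.1.** *Let $\mathcal L=\delta$, $m_1=s_1=1$ and $m_2=s_2=m\ge3$, and let $K_0$ be uniform. There is a sequence of images $I_0$, with $B=I_0\otimes K_0$, along which*
$$\|K_0-\hat K_0\|^2\to\frac12-\frac1m,\qquad\limsup\frac{\sigma_{max}(B)^2}{\sigma_{min}(I_0)^2}\le\frac2m,$$
*where both eigenvalues are computed on the $1\times m$ window.*

So this reading of (1) fails at $m=12$, and no larger absolute constant rescues it. The theorem in [1] is stated for arbitrary sampling sizes. We make no claim about the small-window reading at special sizes, such as the choice $s_j=1.5m_j$ in the experiments of [1]. The argument in [1] does not establish that case either.

## IV. Conclusions and Discussions

The error bound of [1] follows from a norm bound and nonnegativity. The only property of the estimator that Theorem 2.1 uses is $h(\hat K_0)\le h(K_0)$, so the theorem applies to every kernel in $\mathcal S$ that scores at least as well as the true one.

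The proof also shows a limitation of the bound. Since $\|K_0\|\le\sigma_{max}(B)/\tau$, the bound can be small only when the true kernel is spread out. Moreover, the uniform kernel $U$ meets the same guarantee without using the data, because $\|K_0-U\|^2=\|K_0\|^2-1/(m_1m_2)$. Explaining the recovery of kernel shapes observed in [1] will require a finer estimate.

## V. Proofs

### A. Proof of Theorem 2.1

For any matrix $X$, the linear map $Y\mapsto X\otimes Y$ on $\mathbb R^{s_1\times s_2}$ sends each of the $s$ standard basis matrices to a shift of $X$. The squared Frobenius norm of a linear map can be computed in any orthonormal basis, so
$$\sum_{i=1}^s\|X\otimes\kappa_i\|^2=s\|X\|^2. \tag{5}$$
Let $K$ be either $K_0$ or $\hat K_0$. Then
$$\frac{s\|K\|^2}{\sigma_{max}(B)^2}\;\le\; h(K)\;\le\; h(K_0)\;\le\;\frac{h(\mathcal L(I_0)\otimes K_0)}{\tau^2}\;=\;\frac{s}{\tau^2}. \tag{6}$$
The four steps use, in order, (5), the minimality of $\hat K_0$, inequality (3) in each term of $h$, and $h(\mathcal L(B))=s$. Both kernels are nonnegative, so $\langle K_0,\hat K_0\rangle\ge0$ and
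$$\|K_0-\hat K_0\|^2\le\|K_0\|^2+\|\hat K_0\|^2\le\frac{2\,\sigma_{max}(B)^2}{\tau^2}.\qquad\blacksquare$$

### B. Proof of Corollary 2.1

Applying (6) to each factorization gives $\|K_0'\|,\|K_0''\|\le\varepsilon/\sqrt2$. By nonnegativity, $\|K_0'-K_0''\|^2\le\|K_0'\|^2+\|K_0''\|^2\le\varepsilon^2$. $\blacksquare$

### C. Proof of Theorem 2.2

By (2), $\sqrt h$ is a Euclidean norm, and by (5),
$$\frac{s\|X\|^2}{\sigma_{max}(B)^2}\le h(X)\le\frac{s\|X\|^2}{\sigma_{min}(B)^2}. \tag{7}$$
Using (3), the triangle inequality and the upper bound in (7), we get
$$\tau\sqrt{h(K_0)}\le\sqrt{h(\mathcal L(B)-\mathcal L(N))}\le\sqrt s\left(1+\frac{\epsilon}{\sigma_{min}(B)}\right). \tag{8}$$
Put $E=K_0-\hat K_0$. Since $\mathcal S$ is convex, the quadratic
$$h(\hat K_0+tE)=h(\hat K_0)+bt+h(E)t^2$$
attains its minimum over $0\le t\le1$ at $t=0$. Hence $b\ge0$, and setting $t=1$ gives $h(E)+h(\hat K_0)\le h(K_0)$. Applying (7) on the left and (8) on the right yields (4). $\blacksquare$

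### D. Proof of Proposition 3.1

Identify row vectors with polynomials in $z$. Put
$$u=1+z+\dots+z^{m-1},\qquad P=(1+z+\dots+z^{n-1})^2,\qquad Q=(1-z)P.$$
The coefficients of $Q$ are $n$ ones followed by $n$ minus ones, so $\|Q\|^2=2n$ and $\langle Q,zQ\rangle=2n-3$. With $K_0=u/m$, take
$$I_0=\frac{m(1-z)^2P(z^m)}{\sqrt{2n}},\qquad\text{so that}\qquad B=\frac{(1-z)Q(z^m)}{\sqrt{2n}},\quad\|B\|^2=2.$$
We let $n\to\infty$. Below, $X=\sum_{j=0}^{m-1}X_jz^j$.

*The blurry image.* Grouping exponents modulo $m$ gives
$$\|BX\|^2=\sum_{j\bmod m}(X_j-X_{j-1})^2+\frac3nX_0X_{m-1}.$$
The limiting quadratic form has eigenvalues at most $4$, and its null space is spanned by $u$. Thus $\limsup\sigma_{max}(B)^2\le4$. Also $\sigma_m\to0$, the other $\sigma_i$ stay bounded away from zero, and $\kappa_m\to u/\sqrt m$ up to sign.

*The estimator.* It follows that, uniformly on $\mathcal S$,
$$m\,\sigma_m^2\,h(K)\to\|Ku\|^2=1+\sum_{j=0}^{m-2}\big(F_j^2+(1-F_j)^2\big),$$
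where $F_j=K(0)+\dots+K(j)$. The limit is minimized only when all these $F_j$ equal $\frac12$. By compactness, $\hat K_0\to(1+z^{m-1})/2$, and so $\|K_0-\hat K_0\|^2\to\frac12-\frac1m$.

*The sharp image.* Let $W=(1-z)^2X$. Grouping exponents again, and using the orthogonality of $(1-z)P$ and $(1+z)P$, we find
$$\|I_0X\|^2=\frac{m^2}4\sum_{j=0}^{m-1}\Big[(W_j-W_{j+m})^2+c_n(W_j+W_{j+m})^2\Big], \tag{9}$$
where $c_n=\|(1+z)P\|^2/(2n)\ge n/2$.

The unit vector $u/\sqrt m$ gives (9) the value $m\|B\|^2=2m$, so the minima of (9) over unit vectors are bounded. Any limit point $X$ of the minimizers therefore has $W_j+W_{j+m}=0$ for $0\le j<m$. This says that $1-z^m$ divides $(1-z)^2X$. Hence $u$ divides $X$, and $X=\pm u/\sqrt m$.

For this $X$ we have $W=\pm(1-z)(1-z^m)/\sqrt m$, and the terms $(W_j-W_{j+m})^2$ contribute $2m$ to (9). Therefore $\sigma_{min}(I_0)^2\to2m$. Together with $\limsup\sigma_{max}(B)^2\le4$, this proves the claim. $\blacksquare$
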